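# Trust-Region Sequential Quadratic Programming for Stochastic Optimization with Random Models: Second-Order Stationarity from First-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

TR-SQP-STORM is a trust-region sequential quadratic programming method for problems with a stochastic objective and deterministic equality constraints. Its first-order version drives the KKT residual to zero. The known second-order version adds Hessian estimates, eigen steps, second-order corrections and much larger batches, and it reaches second-order stationarity along a subsequence. We prove that nondegenerate sampling noise makes these additions unnecessary for asymptotic convergence. Almost surely, the first-order method either stops exactly at a KKT point after finitely many steps, or *all* of its limit points are second-order stationary. The Hessian approximations are arbitrary bounded symmetric matrices, the saddle points may be degenerate and non-isolated, and the merit function need not be exact. The theorem uses two quantitative conditions. Differences of objective values must be estimated to order $\Delta^{2+\alpha}$ for some $\alpha>0$, where $\Delta$ is the radius; the usual batch sizes achieve this when both values share one batch. Also, the threshold of the residual test must lie below the smallest singular value of the Jacobian. We show that both conditions are sharp.

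## 1. Introduction

This paper concerns the equality-constrained stochastic program

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$ is known exactly, $0\le m<d$, and $f$ is accessed through samples of $\xi$. Such problems arise in optimal control and constrained learning. They are usually nonconvex, so a KKT point may be a saddle point or even a maximizer.

Trust-region methods with random models were developed for unconstrained problems in [1, 5]. Fang, Na and Kolar [8] extended them to (1) and proved that the KKT residual of their method, TR-SQP-STORM, vanishes almost surely. Second-order guarantees in this framework have relied on second-order models [1, 2, 7, 9]. For (1), the method of [9] estimates Hessians and takes eigen steps. It raises the gradient batch from order $\Delta^{-2}$ to $\Delta^{-4}$ and the value batch from order $\Delta^{-4}$ to $\Delta^{-6}$. It also uses second-order corrections, because the Maratos effect can block every step away from a saddle point [4]. Its second-order guarantee holds along a subsequence, and [7] bounds the time to reach an approximate second-order point.

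A separate literature shows that randomness alone can prevent convergence to saddle points. For stochastic approximation this goes back to [3, 15]; see [12] for manifolds and [16] for weak noise conditions. For random initialization, see [13, 14]. These arguments rest on invariant manifolds of a mean field or of smooth update maps. TR-SQP-STORM has neither: its steps depend on arbitrary history-dependent matrices, and a discontinuous test on a nonsmooth merit function filters them. The recent work [6] randomizes a second-order trust-region method for deterministic unconstrained problems, and its analysis requires isolated critical points.

We prove that the first-order method of [8] already has only second-order stationary limit points, unless it stops exactly at a KKT point (Theorem 3). The result has three features.

First, it covers every limit point, with no curvature information and no correction step. Gradient batches of order $\Delta^{-2}$ and shared value batches of order $\Delta^{-2-2\alpha}$ suffice. Second, the bounded Hessian approximations are otherwise unrestricted. They may be indefinite, come from safeguarded quasi-Newton updates, or be chosen by an adversary who sees the current gradient noise. With $m=0$, the theorem applies to unconstrained methods of the type in [5]. Third, no structure is imposed on the set of saddle points, and the merit parameter may settle below the norm of the multiplier.

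The result is not a general consequence of adding noise. Theorem 5 shows that, if either of our two quantitative conditions is relaxed, a nondegenerate saddle point can attract the iterates despite Gaussian noise and positive definite models.

The proof ends with a zero-one law, as in Pemantle's argument [15], and it uses an indefinite quadratic form in the spirit of Chetaev's instability theorem. Its main step is a length bound. Near a strict saddle, the expected distance traveled while the residual and radius stay below $h$ is $O(h)$. The trapezoidal rule then shows that so short a path is unlikely to end at another KKT point.

**Notation.** Norms are Euclidean or spectral, and $\dagger$ denotes the pseudoinverse. Let $G(x)$ be the Jacobian of $c$, let $P(x)$ be the orthogonal projector onto $\ker G(x)$, and let $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Where $G$ has full row rank, define

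$$\lambda=-(GG^T)^{-1}G\nabla f,\qquad p=P\nabla f=\nabla f+G^T\lambda,\qquad v=-G^\dagger c,\qquad r=\|(p,c)\|.$$

Thus $r$ is the KKT residual. A KKT point is *second-order stationary* if $\nabla_x^2\mathcal L$ is positive semidefinite on $\ker G$, and a *strict saddle* otherwise. A subscript $k$ means evaluation at $x_k$, and bars mark estimated quantities. When $m=0$, all terms involving the constraints are dropped.

## 2. Adaptive Relaxation Technique

We recall the step computation of [8, 10]. Given a gradient estimate $\bar g_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, put $\bar p_k=P_k\bar g_k$ and $\bar r_k=\|(\bar p_k,c_k)\|$. If $\bar r_k=0$, the step is zero. Otherwise the radius is split into

$$\breve\Delta_k=\frac{\|c_k\|}{\bar r_k}\Delta_k\qquad\text{and}\qquad\tilde\Delta_k=\frac{\|\bar p_k\|}{\bar r_k}\Delta_k.\tag{2}$$

The trial step is $s_k=\bar\gamma_kv_k+t_k$, where $\bar\gamma_k=\min\{\breve\Delta_k/\|v_k\|,1\}$, with $\bar\gamma_k=1$ if $v_k=0$. The tangential step satisfies $t_k\in\ker G_k$, $\|t_k\|\le\tilde\Delta_k$ and

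$$m_k(t_k)\le\min\{m_k(-\tau\bar p_k):\tau\ge0,\ \tau\|\bar p_k\|\le\tilde\Delta_k\},\qquad m_k(t)=\bar p_k^Tt+\tfrac12t^TB_kt.\tag{3}$$

Hence $\|s_k\|\le\Delta_k$. Condition (3) asks for the full Cauchy decrease, whereas [8] allows a fraction of it. The Cauchy point, the dogleg method, truncated conjugate gradients and exact solvers all satisfy (3).

## 3. TR-SQP-STORM

The parameters are $\eta_1,\eta_2\in(0,1)$, $\kappa_{fcd}\in(0,1]$, $\gamma,\rho>1$ and $\Delta_{\max}>0$. Starting from $x_0$, $\Delta_0\in(0,\Delta_{\max}]$ and $\bar\mu_{-1}>0$, iteration $k$ has four steps.

**Step 1.** Draw a gradient estimate $\bar g_k=\nabla f_k+e_k$.

**Step 2.** Choose $B_k$ and compute $s_k$ as in Section 2. Define

$$\mathrm{Pred}_k(\mu)=\bar g_k^Ts_k+\tfrac12s_k^TB_ks_k+\mu(\|c_k+G_ks_k\|-\|c_k\|).$$

Let $\bar\mu_k$ be the smallest number $\mu=\rho^j\bar\mu_{k-1}$, $j\ge0$, for which

$$\mathrm{Pred}_k(\mu)\le-\frac{\kappa_{fcd}}2\|\bar p_k\|\min\Big\{\tilde\Delta_k,\frac{\|\bar p_k\|}{\|B_k\|}\Big\}-\frac{\kappa_{fcd}}2\|c_k\|\min\Big\{\breve\Delta_k,\frac{\|c_k\|}{\|G_k\|}\Big\}.\tag{4}$$

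Write $\mathrm{Pred}_k=\mathrm{Pred}_k(\bar\mu_k)$.

**Step 3.** Estimate $f(x_k+s_k)-f(x_k)$, and call the error $\zeta_k$. With the merit function $\phi_\mu=f+\mu\|c\|$, the estimated actual reduction is

$$\mathrm{Ared}_k=\phi_{\bar\mu_k}(x_k+s_k)-\phi_{\bar\mu_k}(x_k)+\zeta_k.$$

**Step 4.** The iteration is *successful* if it passes the ratio test and the residual test,

$$\mathrm{Ared}_k\le\eta_1\mathrm{Pred}_k\qquad\text{and}\qquad\bar r_k\ge\eta_2\max\{\|B_k\|,\|G_k\|,1\}\Delta_k.\tag{5}$$

In that case $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$.

We keep $\eta_1$ and $\eta_2$ separate, as in the appendix of [8]. That paper also maintains a reliability parameter, which can only enlarge the batch in Step 3. It may be kept or omitted here.

Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathcal F_{k+1/2}$ also include Steps 1 and 2. Set

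$$\kappa_f=\kappa_{fcd}\eta_1\eta_2^2/16,\qquad\kappa_0=\kappa_f\gamma^{-2}(1-\gamma^{-2}).$$

**Assumption 1** *The functions $f$ and $c$ have locally Lipschitz second derivatives. All iterates and trial points belong to an open convex set $\Omega$ on which $f\ge f_{\inf}$ and $\nabla f$, $G$ are Lipschitz. For constants $\kappa_B\ge1$ and $\kappa_c,\kappa_{\nabla f},\kappa_{1,G},\kappa_{2,G}>0$, every $k$ satisfies*

$$\|B_k\|\le\kappa_B,\quad\|c_k\|\le\kappa_c,\quad\|\nabla f_k\|\le\kappa_{\nabla f},\quad\kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I.$$

**Assumption 2** *There are $\sigma_g,\sigma_f,\alpha>0$ such that the following hold for all $k$.*

*(a) $\mathbb E[\|e_k\|^2\mid\mathcal F_k]\le\sigma_g^2\Delta_k^2$.*

*(b) $\mathbb E[|\zeta_k|\mid\mathcal F_{k+1/2}]\le\min\{\kappa_0,\sigma_f\Delta_k^\alpha\}\Delta_k^2$.*

*(c) For all $R,\varepsilon>0$ there are $\pi,\Delta_*>0$, independent of $k$, such that $\mathbb P(\|e_k/\Delta_k-w\|\le\varepsilon\mid\mathcal F_k)\ge\pi$ on $\{\Delta_k\le\Delta_*\}$, for every $\mathcal F_k$-measurable $w$ with $\|w\|\le R$.*

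Assumption 1 is that of [8], together with second-order smoothness. Assumption 2 allows biased estimates. Stabilization of the merit parameter follows from these assumptions (Appendix B).

**Theorem 3** *Suppose that Assumptions 1 and 2 hold and, if $m\ge1$, that*

$$\eta_2\max\{\kappa_B,\sqrt{\kappa_{2,G}}\}<\sqrt{\kappa_{1,G}}.\tag{6}$$

*Then, almost surely, $r_k\to0$ and at least one of the following holds:*

*(i) $x_k$ is eventually constant and equal to a KKT point;*

*(ii) every limit point of $(x_k)$ is second-order stationary.*

The proof is in Appendix A. Condition (6) ensures that the residual test admits a full normal step. It holds for all small $\eta_2$, and it holds for every $\eta_2<1$ if $G_kG_k^T=\kappa I$ with $\kappa\ge\kappa_B^2$.

Alternative (i) cannot be removed. Suppose that $m=0$, values are exact, $x_0$ is a saddle point and $\nabla f$ has Lipschitz constant below $16\kappa_f$. Then (10) below shows that every step is rejected.

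In case (ii), suppose that the iterates are bounded and that the reduced Hessian is nonsingular at every KKT point. The limit set is connected, because $\Delta_k\to0$, and it consists of isolated points. So the whole sequence converges to a strict local minimizer.

Assumption 2(c) does not require injected or unbounded noise. The central limit theorem supplies it for ordinary sample averages.

**Proposition 4** *Suppose that $F(\cdot;\xi)$ is continuously differentiable. Suppose also that, for all $x\in\Omega$, the error $\nabla F(x;\xi)-\nabla f(x)$ has mean zero, third absolute moment at most $\sigma^3$, and covariance at least $\sigma_0^2I\succ0$. Let $\bar g_k$ average $\lceil b_g\Delta_k^{-2}\rceil$ fresh samples. Let both values in Step 3 be averaged over one fresh batch of size at least $b_f\Delta_k^{-2-2\alpha}$. Then Assumption 2 holds whenever $b_g>0$ and $b_f\ge\sigma^2\Delta_{\max}^{2\alpha}/\kappa_0^2$.*

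A shared batch of order $\Delta_k^{-4}$, as in the first-order scheme of [9], corresponds to $\alpha=1$. If the two values carry independent noise of bounded variance, batches of order $\Delta_k^{-4-2\alpha}$ give (b).

## 4. Sharpness of the Conditions

**Theorem 5** *There are instances of each of the following two kinds that satisfy Assumption 1. In both, the objective is quadratic near a nondegenerate strict saddle $x^*$, the gradient errors are centered Gaussian, and the tangential subproblems are strictly convex and solved exactly.*

*(a) For any prescribed $\nu>1$: the constraint is linear, values are exact, Assumption 2 holds, and the left side of (6) equals $\nu$ times the right side.*

*(b) There are no constraints, $\zeta_k$ is centered Gaussian, and Assumption 2 holds with $\alpha=0$.*

*For suitable $(x_0,\Delta_0)$, with probability arbitrarily close to one, $x_k$ converges to $x^*$ and is not eventually constant.*

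The proof is in Appendix C. Both examples cycle through three positive definite matrices whose steps, taken in order, lead to the saddle point. One of these steps increases the objective and ought to be rejected. In (a), the residual test forbids full normal steps, so the continuing gain in feasibility hides that increase from the ratio test. In (b), occasional false acceptances are enough.

## 5. Conclusion

Apart from exact finite termination, first-order random models suffice to make every limit point of TR-SQP-STORM second-order stationary. What matters is that the ratio test eventually detects changes of order $\Delta_k^2$. Persistent infeasibility can prevent this, and so can value noise of that order. Our result is asymptotic. The escape probabilities in the proof can be very small, so it does not replace the complexity bounds of [7]. The case of equality in (6) is not settled here.

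## Appendix A. Proofs

We use two classical facts.

- The conditional Borel–Cantelli lemma [11]: if $X_k\ge0$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then $\sum X_k$ and $\sum\mathbb E[X_k\mid\mathcal F_k]$ almost surely converge or diverge together.
- Lévy's zero-one law: $\mathbb P(E\mid\mathcal F_k)\to\mathbf 1_E$ almost surely for every $E\in\sigma(\bigcup_k\mathcal F_k)$.

The letter $C$ and the symbol $O(\cdot)$ denote deterministic constants that may change from line to line. Since $\Delta_k\le\Delta_{\max}$, we may decrease $\alpha$ at the cost of changing $\sigma_f$. We therefore assume $\alpha\le1/10$.

### A.1. Fundamental lemmas

Put $S_k=r_k+\Delta_k$, and split the merit function as

$$\phi_\mu=\ell+a_\mu,\qquad\ell(x)=f(x)+\lambda(x)^Tc(x),\qquad a_\mu(x)=\mu\|c(x)\|-\lambda(x)^Tc(x).$$

Clearly $|\bar r_k-r_k|\le\|e_k\|$. Assumption 1 gives a constant $L$ with $|r_{k+1}-r_k|\le L\|x_{k+1}-x_k\|$.

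**Lemma 6** *At every iteration,*

$$\big|\mathrm{Pred}_k(\mu)-m_k(t_k)+\bar\gamma_k\big(a_\mu(x_k)-e_k^Tv_k\big)\big|\le\kappa_B\bar\gamma_k\|v_k\|\Delta_k,\tag{7}$$

$$\mathrm{Ared}_k=\mathrm{Pred}_k-e_k^Ts_k+\zeta_k+O\big((1+\bar\mu_k)\Delta_k^2\big).\tag{8}$$

*If $c_k\ne0$, then*

$$\min\{1,\sqrt{\kappa_{1,G}}\,\Delta_k/\bar r_k\}\le\bar\gamma_k\le\sqrt{\kappa_{2,G}}\,\Delta_k/\bar r_k.\tag{9}$$

*If the residual test is passed, then, with $\kappa_1=4\kappa_f/\eta_2$,*

$$\eta_1\mathrm{Pred}_k\le-2\kappa_1\bar r_k\Delta_k\qquad\text{and}\qquad\kappa_1\bar r_k\Delta_k\ge4\kappa_f\Delta_k^2.\tag{10}$$

**Proof** We have $c_k+G_ks_k=(1-\bar\gamma_k)c_k$ and $\nabla f_k^Tv_k=\lambda_k^Tc_k$. So the expression inside the absolute value in (7) equals $\bar\gamma_kv_k^TB_k(t_k+\bar\gamma_kv_k/2)$, which proves (7). Taylor expansion gives (8). The bounds $\sqrt{\kappa_{1,G}}\|v_k\|\le\|c_k\|\le\sqrt{\kappa_{2,G}}\|v_k\|$ give (9).

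Under the residual test, $1/\|B_k\|$ and $1/\|G_k\|$ are at least $\eta_2\Delta_k/\bar r_k$. Hence (2) and (4) give $\mathrm{Pred}_k\le-\kappa_{fcd}\eta_2\bar r_k\Delta_k/2$. Together with $\bar r_k\ge\eta_2\Delta_k$, this yields (10). ■

Fix $\Lambda\ge8$ with $(1-2/\Lambda)\gamma^\alpha>1$, and define

$$\mathcal A_k=\{\|e_k\|\le\Lambda\sigma_g\Delta_k,\ |\zeta_k|\le\Lambda\kappa_0\Delta_k^2\}.$$

Markov's inequality gives $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge1-2/\Lambda\ge3/4$.

**Lemma 7** *(a) There is a constant $\kappa_\mu$ such that (4) holds for all $\mu\ge\kappa_\mu(1+\|e_k\|)$.*

*(b) For every $\mu>0$ there is $R_1=R_1(\mu)\ge\max\{\gamma+L,L/(\gamma-1)\}$ with the following property. If $\bar\mu_{k-1}\le\mu$, $r_k>R_1\Delta_k$ and $\mathcal A_k$ occurs, then iteration $k$ is successful and $\bar r_k\ge r_k/2$.*

**Proof** By (3), $m_k(t_k)\le-\frac12\|\bar p_k\|\min\{\tilde\Delta_k,\|\bar p_k\|/\|B_k\|\}$. Also $\min\{\breve\Delta_k,\|c_k\|/\|G_k\|\}\le\bar\gamma_k\|v_k\|$. By (7), condition (4) therefore holds if

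$$a_\mu(x_k)\ge(\|e_k\|+\kappa_B\Delta_k+\|c_k\|)\|v_k\|.$$

Since $\|v_k\|\le C\|c_k\|$ and $\lambda_k,c_k,\Delta_k$ are bounded, (a) follows.

In (b), part (a) bounds $\bar\mu_k$ by a constant, so $|\mathrm{Ared}_k-\mathrm{Pred}_k|\le C\Delta_k^2$ by (8). For large $R_1$ we have $\bar r_k\ge r_k/2$, and the residual test is passed. Then (10) gives $(1-\eta_1)|\mathrm{Pred}_k|\ge C\Delta_k^2$ for large $R_1$, so the ratio test is passed as well. ■

**Lemma 8** *There is a constant $\kappa_a$ such that, almost surely:*

*(a) $\bar\mu_k$ equals some $\bar\mu_\infty$ for all large $k$;*

*(b) $S_k\to0$;*

*(c) $a_{\bar\mu_\infty}(x_k)\ge-\kappa_aS_k^2$ for all large $k$;*

*(d) $r_k\le R_1(\bar\mu_\infty)\Delta_k$ infinitely often.*

Lemma 8 is proved in Appendix B.

### A.2. Behavior near a strict saddle

Fix $\mu\in\{\rho^j\bar\mu_{-1}:j\ge0\}$ and write $a=a_\mu$, $\phi=\phi_\mu$ and $R_1=R_1(\mu)$. Fix a strict saddle $x^*$ at which $G$ has full row rank. Let $H$ be the Lagrangian Hessian at $x^*$, and let the columns of $Z$ be an orthonormal basis of $\ker G(x^*)$. The matrix $A=Z^THZ$ has a negative eigenvalue. Let $\Pi$ be the orthogonal projector onto $\ker A$, and define

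$$z(x)=Z^T\big(p(x)+Hv(x)\big),\qquad b(x)=\big(\Pi z(x),c(x)\big),\qquad Q(z)=-\tfrac12z^TA^\dagger z.$$

Progress away from the saddle is measured by

$$W_k=Q(z_k)-a_k-K\|b_k\|^2-2\kappa_f\gamma^{-2}\Delta_k^2.$$

The constant $K\ge1$ is fixed in Lemma 11. We work within a small distance $\theta\le\min\{1,\Delta_{\max}/\gamma\}$ of $x^*$, and we decrease $\theta$ finitely many times. Constants may now depend on $x^*$ and $\mu$, but never on $\theta$. They do not depend on $K$ until $K$ has been fixed.

**Lemma 9** *For $x,y$ within distance $2\theta$ of $x^*$,*

$$\ell(y)-\ell(x)=\tfrac12(p(x)+p(y))^T(y-x)+O\big((\|c(x)\|+\|c(y)\|)\|y-x\|+\|y-x\|^3\big),\tag{11}$$

$$z(y)-z(x)=AZ^T(y-x)+O(\theta\|y-x\|),\qquad p(x)=Zz(x)+O(\theta\|z(x)\|+\|c(x)\|).\tag{12}$$

*In particular, $r$ and $\|z\|+\|c\|$ agree up to constant factors. If $\|x_k-x^*\|\le\theta$, $\Delta_k\le\theta$ and iteration $k$ is successful, then*

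$$\begin{gathered}c_{k+1}=(1-\bar\gamma_k)c_k+O(\Delta_k^2),\qquad a_{k+1}=(1-\bar\gamma_k)a_k+O(\|c_k\|\Delta_k+\Delta_k^2),\\ \|b_{k+1}\|\le\|b_k\|+C\theta\Delta_k.\end{gathered}\tag{13}$$

**Proof** Near $x^*$ the maps $\lambda,p,v$ have Lipschitz derivatives. Let $\hat\ell=f+\frac12(\lambda(x)+\lambda(y))^Tc$, with the multiplier frozen. At $x$ and at $y$, it differs from $\ell$ by $O(\|c\|\|y-x\|)$. Moreover,

$$\nabla\hat\ell(x)+\nabla\hat\ell(y)=p(x)+p(y)+\tfrac12(G(x)-G(y))^T(\lambda(y)-\lambda(x)).$$

The trapezoidal rule for $\hat\ell(y)-\hat\ell(x)$ has error $O(\|y-x\|^3)$, which proves (11).

Write $p(x)=P(x)(\nabla f(x)+G(x)^T\lambda(x^*))$. This shows that the derivative of $p$ at $x^*$ is $ZZ^TH$. The derivative of $v$ there is $ZZ^T-I$, so that of $z$ is $AZ^T$. Also $p=ZZ^Tp+O(\theta\|p\|)$. These facts give (12). Finally, (13) follows from Taylor expansion, the Lipschitz continuity of $\lambda$, and $\Pi A=0$. ■

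Let $i$ be a finite stopping time and let $h\in(0,\theta]$ be $\mathcal F_i$-measurable. Define $T=T(i,h)$ as the first $k\ge i$ at which one of the following occurs:

- (S1) $S_k>h$;
- (S2) $\bar\mu_{k-1}\ne\mu$ or $a_k<-\kappa_aS_k^2$;
- (S3) $\|x_k-x^*\|>\theta$;
- (S4) $k>i$ and $|\zeta_{k-1}|>4\kappa_f\Delta_{k-1}^2$.

All indices below are at least $i$, and no constant depends on $i$ or $h$. If $k+1<T$ and iteration $k$ is successful, then (10) gives

$$\phi_k-\phi_{k+1}\ge\kappa_1\bar r_k\Delta_k\ge4\kappa_f\Delta_k^2.\tag{14}$$

For every $k<T$,

$$W_k+K\|b_k\|^2\le Q(z_k)-a_k\le CS_k^2.\tag{15}$$

Call an index $k<T$ *high* if $r_k>R_1\Delta_k$, *low* if $r_k+|a_k|^{1/2}<R_0\Delta_k$, and *balanced* otherwise. The constant $R_0\in(0,1]$ is chosen in the next lemma.

**Lemma 10** *A high index is never immediately followed by a low one. For small $R_0$ and $\theta$, if $k$ and $k+1$ are both low, then iteration $k$ is unsuccessful.*

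**Proof** If $k$ is high, then $r_{k+1}\ge(R_1-L)\Delta_k\ge\Delta_{k+1}$. If $k$ and $k+1$ are low, then (11) and $\phi=\ell+a$ give $\phi_k-\phi_{k+1}\le C(R_0+\theta)\Delta_k^2$. For small $R_0$ and $\theta$, this is incompatible with (14). ■

**Lemma 11** *There are $K$ and $\bar C\ge1$ such that, for small $\theta$, the process*

$$\Psi_k=\begin{cases}\max\{W_k,0\}^{\alpha/2},&k<T,\\ \bar Ch^\alpha,&k\ge T,\end{cases}$$

*is a submartingale with values in $[0,\bar Ch^\alpha]$. If $k$ is balanced and $W_k>0$, then $\mathbb E[\Psi_{k+1}-\Psi_k\mid\mathcal F_k]\ge\Delta_k^\alpha/C$.*

**Proof** The upper bound follows from (15). For the drift, only the case $k<T$, $W_k>0$ needs an argument. In that case (15) gives $\|b_k\|\le CK^{-1/2}S_k$.

Suppose first that $k+1<T$. An unsuccessful iteration increases $W$ by exactly $2\kappa_0\Delta_k^2$. For a successful one, Lemma 9 and $A^\dagger A=I-\Pi$ give

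$$\begin{aligned}Q(z_{k+1})-Q(z_k)&=-\tfrac12(z_k+z_{k+1})^T(I-\Pi)Z^Ts_k+O(\theta S_k\Delta_k)\\&=\ell_k-\ell_{k+1}+O\big((\|b_k\|+\theta S_k)\Delta_k\big).\end{aligned}$$

Using (13) and (14), we obtain

$$\begin{aligned}W_{k+1}-W_k&\ge\phi_k-\phi_{k+1}-2\kappa_f\Delta_k^2-C(K^{-1/2}+K\theta)S_k\Delta_k\\&\ge\tfrac12\kappa_1\bar r_k\Delta_k-C(K^{-1/2}+K\theta)S_k\Delta_k.\end{aligned}$$

In both cases the positive term is at least $2\kappa_0\Delta_k^2$. If $k$ is high and $\mathcal A_k$ occurs, it is at least $\kappa_1r_k\Delta_k/4$, by Lemma 7. So on $\mathcal A_k$ it is always at least $2\Gamma$, where $\Gamma=S_k\Delta_k/C_1$ and $C_1$ does not depend on $K$.

Put $\beta=\alpha/2$ and $\iota=(\beta/8)^{1/\beta}$. Choose $K$ large and then $\theta$ small, so that the error term is at most $\iota\Gamma$. Then

$$\Psi_{k+1}\ge(W_k+\Gamma)^\beta\ \text{ on }\mathcal A_k,\qquad\Psi_{k+1}\ge\max\{W_k-\iota\Gamma,0\}^\beta\ \text{ always}.$$

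For large $\bar C$, both bounds also hold when $T=k+1$.

Let $N=\min\{\Gamma^\beta,\Gamma W_k^{\beta-1}\}$. Concavity gives

$$(W_k+\Gamma)^\beta-W_k^\beta\ge\beta N/2,\qquad W_k^\beta-\max\{W_k-\iota\Gamma,0\}^\beta\le\iota^\beta N.$$

The conditional drift is therefore at least $3\beta N/8-\beta N/8>0$. At a balanced index $S_k\le C\Delta_k$, so (15) gives $N\ge\Delta_k^\alpha/C$. ■

The next lemma is the only place where Assumption 2(c) and condition (6) are used.

**Lemma 12** *There are $n_0\ge1$ and $\pi_0>0$ such that the following holds for small $\theta$. If $k$ is balanced, then with conditional probability at least $\pi_0$ given $\mathcal F_k$, some $j\in[k,k+n_0]$ satisfies $j=T$ or $W_j\ge\Delta_k^2/C$.*

**Proof** For a bounded number of iterations $l\ge k$, we prescribe an $\mathcal F_l$-measurable target for $e_l/\Delta_l$. We show that the conclusion holds if every target is met within a fixed tolerance $\varepsilon$, whatever $B_l,t_l,\zeta_l$ are. The targets are bounded, because $r_{l+1}/\Delta_{l+1}\le\gamma(r_l/\Delta_l+L)$. Assumption 2(c) then gives the probability bound. We may suppose throughout that $T$ does not occur.

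**A direction.** Let $-2\omega<0$ be the smallest eigenvalue of $A$. Take a unit eigenvector for it whose inner product with $z_k$ is nonpositive, and tilt it slightly toward $-z_k$. This gives a unit vector $u$ with

$$u^TAu\le-\omega,\qquad z_k\in\mathcal K:=\{y:y^Tu\le-\delta\|y\|\},$$

where $\delta>0$ depends only on $A$. Note that $Q(Au)\ge\omega/2$. After decreasing $\delta$, the ball of radius $2\delta$ about $Au$ lies in the convex cone $\mathcal K$, and $Q\ge\omega/4$ on that ball. It suffices to reach an index $j$ such that, for some $D\ge\Delta_k/C$,

$$\|z_j-DAu\|\le2\delta D,\qquad a_j+K\|b_j\|^2+\Delta_j^2\le\omega D^2/8.\tag{16}$$

Indeed, (16) implies $W_j\ge\omega D^2/8$.

**Three moves.** By (6), we can choose $\nu_0>0$ and $0<\varepsilon\le\eta_2/2$ with

$$\eta_2\max\{\kappa_B,\sqrt{\kappa_{2,G}}\}+\varepsilon\le\nu_0\le\sqrt{\kappa_{1,G}}-2\varepsilon.$$

If $m=0$, take $\varepsilon=\eta_2/2$; only Case 3 below can then occur.

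For $q\in\ker G_l$, meeting the target $q-p_l/\Delta_l$ gives $\|\bar p_l-q\Delta_l\|\le\varepsilon\Delta_l$ and $\|(I-P_l)e_l\|\le\varepsilon\Delta_l$. If $\|q\|$ is bounded by a constant, then (7) and (8) give

$$\mathrm{Pred}_l=-\bar\gamma_la_l+O(\Delta_l^2),\qquad\mathrm{Ared}_l=\mathrm{Pred}_l+p_l^Tt_l+O(\Delta_l^2).$$

Since also $\mathrm{Pred}_l\le0$ by (4), it follows that

$$\mathrm{Ared}_l-\eta_1\mathrm{Pred}_l\le p_l^Tt_l-(1-\eta_1)\bar\gamma_l\max\{a_l,0\}+C\Delta_l^2.\tag{17}$$

*Reject.* When $\|c_l\|\le\varepsilon\Delta_l$, take $q=0$. Then $\bar r_l<\eta_2\Delta_l$, so the iteration is unsuccessful.

*Restore.* When $\|c_l\|\le\varepsilon\Delta_l$, take any $q$ with $\|q\|=\nu_0$. The residual test is passed, and $\bar\gamma_l=1$ by (9). If the iteration is successful, then $|a_{l+1}|\le C\Delta_l^2$ by (13).

*Advance.* When $\|c_l\|\le R_1\Delta_l$, take $q=-MP_lZu$ with a large constant $M$. Then $M\Delta_l/2\le\|\bar p_l\|\le\bar r_l\le2M\Delta_l$. The residual test is passed, and $\breve\Delta_l\le2R_1\Delta_l/M$. Comparing $t_l$ with $-\tilde\Delta_l\bar p_l/\|\bar p_l\|$ in (3) gives $\bar p_l^Tt_l\le-\|\bar p_l\|\tilde\Delta_l+\kappa_B\tilde\Delta_l^2$. Hence

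$$\big\|t_l+\tilde\Delta_l\bar p_l/\|\bar p_l\|\big\|^2\le4\kappa_B\Delta_l^2/M.$$

So both $t_l$ and $s_l$ equal $\Delta_l(Zu+O(M^{-1/2}+\theta))$. By (12), we can fix $M$ such that, for small $\theta$,

$$\|z(x_l+s_l)-z_l-\Delta_lAu\|\le\delta\Delta_l,\qquad p_l^Tt_l\le\Delta_l\big(z_l^Tu+\tfrac\delta2\|z_l\|\big)+C\Delta_l^2.\tag{18}$$

By (9), we may also assume that $1/C\le\bar\gamma_l\le1/2$ when $c_l\ne0$.

The constants $K_1,\varepsilon_1,\varepsilon_2$ that separate the following cases are chosen in that order.

**Case 1: $a_k\ge K_1\Delta_k^2$.** Advance $n_1$ times, reject $n_2$ times, and restore once. Let $D=\Delta_k\sum_{l<n_1}\gamma^l$.

Suppose for now that the advances and the restoration succeed. During the advances, $r_l\le R_1\Delta_l$ persists because $R_1\ge L/(\gamma-1)$. At the final index $j$, (13) and (18) give

$$\Delta_j\le\gamma^{2-n_2}D,\quad|a_j|\le C\Delta_j^2,\quad\|z_j-DAu\|\le\delta D+C(\Delta_k+\Delta_j).$$

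Throughout, $\|c_l\|\le\|b_l\|\le C(\Delta_k+\theta D)$. Choose $n_2$ large, then $n_1$ large, then $\theta$ small. This gives (16). It also ensures $\|c_l\|\le\varepsilon\Delta_l$ during the rejections and the restoration.

It remains to check the ratio tests. Each advance with $a_l\ge0$ gives $a_{l+1}\ge a_l/2-C\Delta_l^2$. So $a_l\ge(2^{-n_1}K_1-C)\Delta_k^2$ up to the restoration. The other terms in (17) are at most $C\Delta_k^2$, with $C$ independent of $K_1$. For large $K_1$, induction shows that all the advances and the restoration succeed.

**Case 2: $a_k<K_1\Delta_k^2$ and $r_k\le\varepsilon_1\Delta_k$.** Choose $n_3$ with $\gamma^{2n_3}R_0^2/4>\max\{K_1,4\kappa_a\}$, and set $\varepsilon_1=\min\{R_0/2,\varepsilon\gamma^{-n_3}\}$. Since $k$ is not low, $|a_k|\ge R_0^2\Delta_k^2/4$. Reject $n_3$ times. At the resulting index $l$,

$$r_l\le\Delta_l,\qquad|a_l|>\max\{K_1,4\kappa_a\}\Delta_l^2.$$

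If $a_l<0$, then (S2) occurs. Otherwise Case 1 applies from index $l$.

**Case 3: $a_k<K_1\Delta_k^2$, $r_k>\varepsilon_1\Delta_k$ and $\|c_k\|\le\varepsilon_2\Delta_k$.** For small $\varepsilon_2$ we have $\|z_k\|\ge\Delta_k/C$. Reject $n_4$ times, reaching the radius $\Delta'=\gamma^{-n_4}\Delta_k$. Then perform $n_5$ pairs consisting of one advance and one rejection. Let $D=n_5\Delta'$. Given $n_4$ and $n_5$, (13) ensures $\|c_l\|\le\varepsilon\Delta'$ throughout, provided that $\varepsilon_2$ and $\theta$ are small.

By (18), a successful advance adds an element of $\mathcal K$ to $z$. So $z_l\in\mathcal K$ and $\|z_l\|\ge-z_l^Tu\ge\delta\|z_k\|$. At every advance, the right side of (17) is therefore at most

$$-\tfrac12\delta^2\|z_k\|\Delta'+C(\Delta')^2.$$

This is negative for large $n_4$, so every advance succeeds. At the final index, $\Delta_j\le\Delta_k$ and

$$\|z_j-DAu\|\le\delta D+C\Delta_k,\quad a_j\le K_1\Delta_k^2+CD\Delta_k,\quad\|b_j\|\le C(\Delta_k+\theta D).$$

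Thus (16) holds for large $n_5$ and small $\theta$.

**Case 4: $a_k<K_1\Delta_k^2$ and $\|c_k\|>\varepsilon_2\Delta_k$.** Use the target $M'v_k/\|v_k\|$, which is orthogonal to $\ker G_k$. Then $\bar r_k\le(R_1+1)\Delta_k$. Hence $\bar\gamma_k\ge1/C$ and $m_k(t_k)\ge-C\Delta_k^2$, uniformly in $M'$. On the other hand, $e_k^Tv_k\ge(M'-1)\Delta_k^2/C$. For large $M'$, (7) gives $\mathrm{Pred}_k(\mu)>0$. The merit parameter then increases, so $T=k+1$. ■

From now on $\theta$ is fixed. The next lemma is the length bound.

**Lemma 13** *For $T=T(i,h)$,*

$$\mathbb E\Big[\sum_{i\le k<T}\Delta_k^\alpha\,\Big|\,\mathcal F_i\Big]\le Ch^\alpha,\qquad\mathbb E\Big[\sum_{i\le k<T}\Delta_k\,\Big|\,\mathcal F_i\Big]\le Ch.$$

**Proof** The second bound follows from the first, since $\Delta_k\le h$ for $k<T$. Fix $n$. Let $\Sigma_{\rm bal}$, $\Sigma_{\rm low}$ and $\Sigma_{\rm high}$ be the sums of $\Delta_k^\alpha$ over the indices $k<\min\{T,i+n\}$ of each type. Expectations of these sums are conditional on $\mathcal F_i$.

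At every balanced index,

$$\mathbb E[\Psi_{k+n_0}-\Psi_k\mid\mathcal F_k]\ge\Delta_k^\alpha/C.$$

If $W_k>0$, this follows from Lemma 11. If $W_k\le0$, then $\Psi_k=0$, and it follows from Lemma 12 and optional sampling. At all other indices the left side is nonnegative. Summing over $k$ and telescoping gives $\mathbb E\Sigma_{\rm bal}\le Cn_0\bar Ch^\alpha$.

By Lemma 10, the radius decreases geometrically along each maximal run of low indices. Such a run starts at $i$ or just after a balanced index. Hence $\Sigma_{\rm low}\le C(h^\alpha+\Sigma_{\rm bal})$.

At a high index, Lemma 7 and the choice of $\Lambda$ give $\mathbb E[\Delta_{k+1}^\alpha-\Delta_k^\alpha\mid\mathcal F_k]\ge\Delta_k^\alpha/C$. These increments telescope along each maximal run of high indices. The index following such a run is either balanced or equal to $\min\{T,i+n\}$. Hence

$$\mathbb E\Sigma_{\rm high}\le C\big(\mathbb E\Sigma_{\rm bal}+(\gamma h)^\alpha\big).$$

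Add the three bounds and let $n\to\infty$. ■

We now show that an escape is unlikely to stop at an intermediate scale.

**Lemma 14** *Let $j$ be a finite stopping time. On $\{j<T(j,h),\ W_j>0\}$,*

$$\mathbb P\Big(T(j,h)=\infty,\ \sup_{l\ge j}S_l>h/2\ \Big|\ \mathcal F_j\Big)\le C\max\{S_j/h,h\}^{1/5}.$$

**Proof** Put $M=\max\{S_j/h,h\}^{-1/5}$. We may assume that $M$ exceeds a large constant, since the claim is otherwise trivial. Work on the event in the statement. By Lemma 13, outside an event of conditional probability $C/M$, we have $\sum_{l\ge j}\Delta_l\le Mh$.

Then $x_l$ converges to a point $x_\infty$, which is a KKT point by Lemma 8. In particular $a(x_\infty)=0$. Since $W_j>0$, we have $a_j\le Q(z_j)\le CS_j^2$. The trapezoidal estimate (11) gives

$$\phi_j-\phi(x_\infty)\le C(S_j^2+S_jMh+M^3h^3)\le Ch^2/M^2.\tag{19}$$

The radius grows only after successful iterations. So (14) and (19) imply $\Delta_l\le C_2h/M$ for all $l\ge j$, with a constant $C_2$.

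Consider the event that some $l<T(j,h)$ has both $\Delta_l\le C_2h/M$ and $\|e_l\|>h/16$. By Assumption 2(a) and Lemma 13, its conditional probability is at most

$$\frac C{Mh}\,\mathbb E\Big[\sum_{j\le l<T(j,h)}\Delta_l\,\Big|\,\mathcal F_j\Big]\le\frac CM.$$

Exclude this event too. Some index has $S_l>h/2$, and hence $r_l>h/4$. The residual later falls below $h/8$. Until it does, the successful iterations have total radius at least $h/(8L)$, and each has $\bar r_l\ge h/16$. By (14), the merit function decreases by at least $\kappa_1h^2/(128L)$. This contradicts (19) for large $M$. ■

**Lemma 15** *There is $h_1\in(0,\theta]$ such that, for every $i$, almost surely on $\{T(i,h_1)=\infty\}$ the iterates are eventually constant.*

**Proof** Write $T=T(i,h_1)$. We first show that $\mathbb P(T<\infty\mid\mathcal F_k)$ is bounded below by a positive constant at balanced indices $k$.

Let $j$ be the first index provided by Lemma 12. It exists with conditional probability at least $\pi_0$, and we need only consider the case $j<T$. Since $S_{l+1}\le(\gamma+L)S_l$, we have $S_j\le C\Delta_k$, and therefore $W_j\ge S_j^2/C$.

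Let $M\ge1$ and $h_0=\min\{MS_j,h_1\}$. Apply Lemma 11 to $T(j,h_0)$. By (15) and Lemma 8, that bounded submartingale tends to zero on $\{T(j,h_0)=\infty\}$. Hence

$$\mathbb P(T(j,h_0)<\infty\mid\mathcal F_j)\ge\frac{W_j^{\alpha/2}}{\bar Ch_0^\alpha}\ge\frac{M^{-\alpha}}C.$$

If $T(j,h_0)<\infty$ but $T=\infty$, then $\sup_{l\ge j}S_l\in(h/2,h]$ for some $h=2^{-n}h_1>MS_j$. For this $h$ we have $T(j,h)=\infty$. Summing Lemma 14 over these dyadic values gives

$$\mathbb P(T<\infty\mid\mathcal F_j)\ge M^{-\alpha}/C-C\big(M^{-1/5}+h_1^{1/5}\big).$$

Since $\alpha\le1/10$, this is positive for large $M$ and then small $h_1$.

By Lévy's zero-one law, only finitely many indices are balanced on $\{T=\infty\}$. After the last one, a high index can only be followed by high indices, by Lemma 10. Lemma 8(d) excludes this. So all late indices are low, and Lemma 10 shows that all late iterations are unsuccessful. ■

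### A.3. Proof of Theorem 3

**Proof** Lemma 8 gives $r_k\to0$. By Assumption 1, $G$ has full row rank at every limit point, so every limit point is a KKT point.

Fix $\mu$ and $x^*$ as in Section A.2, and let $h\le h_1$. Let $E_n$ be the event that the iterates are not eventually constant and that neither (S1) nor (S2) occurs at any $k\ge n$.

Take $i\ge n$ with $\|x_i-x^*\|<\theta/2$. On $E_n$, Lemma 15 gives $T(i,h)<\infty$ almost surely, and the cause must be (S3) or (S4). Stopping by (S3) requires $\sum_{i\le k<T}\Delta_k\ge\theta/2$. Iteration $k$ triggers (S4) with conditional probability at most $\sigma_f\Delta_k^\alpha/(4\kappa_f)$, by Assumption 2(b). Lemma 13 therefore gives

$$\mathbb P(E_n\mid\mathcal F_i)\le C(h/\theta+h^\alpha)\le1/2,$$

once $h$ is fixed small enough.

By Lévy's zero-one law, almost surely on $E_n$, only finitely many iterates lie in the open ball of radius $\theta/2$ about $x^*$. By Lemma 8, $\bigcup_nE_n$ contains, up to a null set, the event that $\bar\mu_\infty=\mu$ and the iterates are not eventually constant.

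For each $\mu$, countably many of these open balls cover all strict saddles at which $G$ has full row rank. There are only countably many values of $\mu$. Thus, almost surely, if the iterates are not eventually constant, no strict saddle is a limit point. ■

### A.4. Proof of Proposition 4

**Proof** One gradient sample has mean squared error at most $\sigma^2$, which gives (a). The error of one sampled difference is

$$\int_0^1\big(\nabla F(x_k+\tau s_k;\xi)-\nabla f(x_k+\tau s_k)\big)^Ts_k\,d\tau.$$

It has mean zero and variance at most $\sigma^2\Delta_k^2$. So $\mathbb E[|\zeta_k|\mid\mathcal F_{k+1/2}]\le\sigma b_f^{-1/2}\Delta_k^{2+\alpha}$, which gives (b).

If (c) failed, there would be points $y_n\in\Omega$, radii tending to zero and bounded targets $w_n$ whose probabilities tend to zero. Pass to a subsequence along which $w_n\to w$ and the covariances at $y_n$ converge to some $\Sigma\succ0$. By Lyapunov's central limit theorem, the errors divided by the radii converge in law to $\mathcal N(0,\Sigma/b_g)$. This law gives positive mass to the open ball of radius $\varepsilon/2$ about $w$, a contradiction. ■

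## Appendix B. Behavior of the merit parameter

We prove Lemma 8 by adapting the potential argument of [5, 8].

**Proof** Define

$$\Phi_k=\frac{f_k-f_{\inf}+2\kappa_f\gamma^{-2}\Delta_k^2}{\bar\mu_{k-1}}+\|c_k\|\ge0.$$

Let $I_k$ indicate that iteration $k$ is successful. Since $\bar\mu_k\ge\bar\mu_{k-1}$, (10) gives

$$\Phi_{k+1}-\Phi_k\le\big(|\zeta_k|-2\kappa_0\Delta_k^2-\kappa_1I_k\bar r_k\Delta_k\big)/\bar\mu_k.$$

Take expectations and use Assumption 2(b). This shows that, almost surely,

$$\sum_k(\Delta_k^2+I_k\bar r_k\Delta_k)/\bar\mu_k<\infty.\tag{20}$$

Also $\sum_k\Delta_k^2(1/\bar\mu_{k-1}-1/\bar\mu_k)\le\Delta_{\max}^2/\bar\mu_{-1}$, so $\sum_k\Delta_k^2/\bar\mu_{k-1}<\infty$.

Once $\bar\mu_{k-1}\ge2\kappa_\mu$, Lemma 7(a) bounds the conditional probability of an increase by $C\Delta_k^2/\bar\mu_{k-1}^2$. These bounds are summable. The conditional Borel–Cantelli lemma proves (a), and then (20) gives $\sum_k\Delta_k^2<\infty$.

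Now work on $\{\bar\mu_\infty=\mu\}$ for a fixed $\mu$. Suppose that $r_k>R_1\Delta_k$ for all large $k$. By Lemma 7(b), the increments of $\log_\gamma\Delta_k$ are eventually at least $2\cdot\mathbf 1_{\mathcal A_k}-1$. The strong law for bounded martingale differences shows that the events $\mathcal A_k$ have lower frequency at least $3/4$. This contradicts $\Delta_k\to0$ and proves (d).

By (20) and Lemma 7(b),

$$\sum_kr_k\Delta_k\mathbf 1_{\{r_k>R_1\Delta_k\}}\mathbf 1_{\mathcal A_k}<\infty.$$

The conditional Borel–Cantelli lemma allows us to drop $\mathbf 1_{\mathcal A_k}$. Hence $\sum_kS_k\Delta_k<\infty$. Since $|r_{k+1}^2-r_k^2|\le CS_k\Delta_k$, the residual converges. Its limit is zero by (d), which proves (b).

Finally, on $\mathcal A_k$ we have $\bar r_k\le CS_k$, $m_k(t_k)\ge-CS_k\Delta_k$ and $\bar\gamma_k\ge\Delta_k/(CS_k)$. By (7),

$$\mathrm{Pred}_k(\bar\mu_{k-1})\ge-CS_k\Delta_k+\bar\gamma_k\big(-a_{\bar\mu_{k-1}}(x_k)-CS_k^2\big).$$

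This is positive if $a_{\bar\mu_{k-1}}(x_k)<-\kappa_aS_k^2$, for a large constant $\kappa_a$. At each such index, the merit parameter increases with conditional probability at least $3/4$. By (a), there are only finitely many such indices, which proves (c). ■

## Appendix C. Proof of Theorem 5

**Proof** Let $E=\mathrm{diag}(-1,1)$ and

$$D_0=I,\qquad D_1=\begin{pmatrix}1&3\\3&10\end{pmatrix},\qquad D_2=\begin{pmatrix}8&6\\6&5\end{pmatrix},\qquad U_i=I-D_iE.$$

The $D_i$ are positive definite, with $\|D_i\|\le13$ and $\|D_i^{-1}\|\le11$. We have

$$U_0=\mathrm{diag}(2,0),\qquad U_1(1,0)^T=(2,3)^T,\qquad U_2(2,3)^T=0.$$

So $U_2U_1U_0=0$. With indices taken modulo 3, every product of five consecutive $U_i$ vanishes.

Let $f$ be a smooth, compactly supported function of $X\in\mathbb R^2$ that equals $X^TEX/22$ near $0$. On these coordinates take $B_k=D_i^{-1}/11$, where $i$ counts the earlier successful iterations modulo 3. Set

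$$\kappa_B=1,\qquad\gamma=54,\qquad\eta_2=10^{-5},\qquad e_k\sim\mathcal N(0,\sigma^2\Delta_k^2I).$$

Write $R_k=r_k/\Delta_k$ and $R_*=1/600$. We stop the analysis if the iterate or radius leaves a small neighborhood of zero.

Call iteration $k$ *good* if $\|e_k\|\le\varepsilon S_k$, where $\varepsilon\le\eta_2/8$. Good iterations have three properties, with constants independent of $\varepsilon$ and $\sigma$.

- (F1) If the residual test fails, then $R_k\le2\eta_2$ and $R_{k+1}\le R_*$.
- (F2) If it is passed, then $r_k/2\le\bar r_k\le2r_k$ and $S_k\le Cr_k$. The exact subproblem solution satisfies $\|t_k\|\le143\|\bar p_k\|$. So success gives $r_{k+1}\le27r_k$ and $R_{k+1}\le R_k/2$.
- (F3) If the iteration succeeds and $R_k\le2R_*$, then $\tilde\Delta_k\ge150\|\bar p_k\|$. So $t_k$ is the unconstrained model minimizer, and $X_{k+1}=U_iX_k+O(\varepsilon r_k)$.

**Part (a).** Add a coordinate $w$, on which $f$ does not depend, and extend $B_k$ by zero. Impose the constraint $c=\eta_2w/\nu=0$, and let $\zeta_k=0$. A successful step multiplies $c_k$ by

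$$q_k=1-\frac{\eta_2\Delta_k}{\nu\bar r_k}\ge q:=1-\frac1\nu>0.$$

In the situation of (F3), also $q_k\le1-\eta_2/\nu$.

At a good iteration, $|\mathrm{Ared}_k-\mathrm{Pred}_k|\le CS_k\Delta_k$, because the constraint is linear. Moreover,

$$\mathrm{Pred}_k\le CS_k\Delta_k-|c_k|\Delta_k/(CS_k).$$

So the ratio test is passed whenever $S_k^2/|c_k|$ is small.

Define norms by $\|X\|_i=\sum_{j=0}^4q^{-j}\|U_{i+j-1}\cdots U_iX\|$, where the term $j=0$ is $\|X\|$. They satisfy $\|U_iX\|_{i+1}\le q\|X\|_i$. With $i$ the current position in the cycle, put

$$Y_k=\|X_k\|_i+|c_k|+\omega\Delta_k,\qquad J_k=\frac{Y_k^{3/2}}{|c_k|}\,\Delta_k^{\beta}\max\{1,R_k/R_*\}^n.$$

In the situation of (F3), $Y_{k+1}\le(q_k+C(\varepsilon+\omega))Y_k$. For small $\varepsilon$ and $\omega$, the quantity $Y_k^{3/2}/|c_k|$ therefore contracts by a fixed factor below one. For small $\beta\in(0,1/2)$, so does $J_k$.

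In the situation of (F1), $J_{k+1}\le\gamma^{-\beta}J_k$. At a good successful iteration with $R_k>2R_*$, (F2) gives $J_{k+1}\le C2^{-n}J_k$. Fix $n\ge1$ so that this is also a contraction.

At every iteration, $J_{k+1}\le CJ_k$. Indeed, $Y_{k+1}\le CY_k$, $|c_{k+1}|\ge q|c_k|$ and $R_{k+1}\le\gamma(R_k+1)$. An iteration fails to be good with conditional probability at most $3\sigma^2/\varepsilon^2$.

Finally, $J_k\ge S_k^{3/2+\beta}/(C|c_k|)$. So small $J_k$ implies that both $S_k$ and $S_k^2/|c_k|$ are small. For small $\sigma$, there are therefore $J_*>0$ and $\varrho<1$ such that

$$\mathbb E[J_{k+1}\mid\mathcal F_k]\le\varrho J_k\qquad\text{as long as }J_k\le J_*.$$

By the supermartingale maximal inequality, with probability at least $1-J_0/J_*$, the process never exceeds $J_*$ and tends to zero. Choosing $\|X_0\|\le|c_0|=\Delta_0$ small makes $J_0$ arbitrarily small. On this event $x_k\to0$, while $c_k\ne0$ for all $k$.

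**Part (b).** Let $m=0$ and, conditionally on $\mathcal F_{k+1/2}$, let $\zeta_k\sim\mathcal N(0,\kappa_0^2\Delta_k^4)$. Consider a good iteration that passes the residual test. For small $\varepsilon$, (8) and (10) show that it succeeds if $\zeta_k\le(R_k/C-C)\Delta_k^2$. Its conditional success probability is therefore at least

$$\max\{\pi',1-C/R_k\},\tag{21}$$

where $\pi'>0$ does not depend on $\varepsilon$ or $\sigma$.

Divide the run into rounds, and let $S$ be the value of $S_k$ at the start of a round. The round is *lost* at the first iteration that is not good, or that passes the residual test but fails the ratio test. It is *won* if $S_k\le\sqrt\varepsilon S$ occurs before that.

Until the round ends, (F1) and (F2) show that it has two phases. In the first, $R_k>2R_*$, and each iteration at least halves $R_k$. Since $r_{k+1}\le(1+1/R_k)r_k$, the residual grows by a bounded factor in this phase.

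In the second phase, $R_k\le2R_*$. After five successes in it, (F3) gives $r_k\le C\varepsilon S$. For small $\varepsilon$, (F2) shows that the round ends before a sixth good iteration passes the residual test. By (F1), the second phase has at most $C\log(1/\varepsilon)$ iterations. Also $S_k\le C_3S$ throughout the round and at its end, for a constant $C_3$.

The first phase visits each dyadic range of $R_k$ at most once. So the product of the bounds (21) over a round is at least some $2\pi>0$, independent of $\varepsilon$ and $\sigma$. An iteration fails to be good with conditional probability at most $2\sigma^2\varepsilon^{-2}(1+R_k)^{-2}$. These probabilities sum to at most $C\sigma^2\varepsilon^{-2}\log(1/\varepsilon)$ over a round. For small $\sigma$, each round is therefore won with conditional probability at least $\pi$.

Choose $\beta>0$ with $(1-\pi)C_3^\beta<1$. Then choose $\varepsilon$ with

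$$\pi\varepsilon^{\beta/2}+(1-\pi)C_3^\beta<1,$$

and finally choose $\sigma$. At the starts of rounds, $S_k^\beta$ is a geometrically contracting supermartingale. If $x_0$ and $\Delta_0$ are small, then with probability arbitrarily close to one, the run stays in the quadratic region and $x_k\to0$.

At $x_k=0$, the two Gaussian errors produce a successful nonzero step with probability bounded below. So the sequence is almost surely not eventually equal to $0$. ■
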